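# Determining Exactly When Koopman Stability Certificates Hold Locally on Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman controller is certified on a linear latent model and then run on a nonlinear plant whose state is encoded again at each step. Abuduweili and Liu (2026) gave two sufficient conditions for the certificate to imply local plant stability: first-order matching at the target, and a matching error below the complex stability radius of the latent loop. We make both parts exact, in the same setting of a differentiable encoder and inactive input limits.

First, let the plant linearization be controllable and the latent model stabilizable. With at least two independent latent inputs, every certified gain stabilizes the plant if and only if the model matches the plant to first order up to an affine self-map of the unit disc. If no affine matching holds, however small the mismatch, certified gains produce arbitrarily large plant eigenvalues. With one input, matching is not necessary. We give an exact test for this case and construct unmatched models whose certificate holds for every gain.

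Second, for a fixed gain and encoder, we give a singular-value formula for the largest valid margin on the spectral norm of the matching error. The formula needs neither controllability nor latent stability. It is never below the earlier margin and can exceed it by a factor of $2^{N-1}$ in latent dimension $N$.

**Keywords:** Koopman operator, stability certificates, pole placement, real stability radius

## 1 Introduction

A Koopman model describes a nonlinear robot by linear dynamics on features of its state (Korda and Mezić, 2018). A feedback gain is accepted when the latent closed-loop matrix is Schur, meaning that its spectral radius is below one. On the robot, however, the features are recomputed from each measurement and need not follow the linear model. A gain with this *nominal certificate* can therefore leave the plant unstable.

Abuduweili and Liu (2026, Theorem 2) compare the two loops through the Jacobian $\mathcal E$ of the closed-loop prediction error at the target. They prove that a certified gain is locally stabilizing if $\mathcal E=0$, or if $\|\mathcal E\|_2$ is below the complex stability radius $d_1$ of the latent loop. Their open-loop condition, *tangent invariance*, makes $\mathcal E$ vanish for every gain. These sufficient conditions leave two questions. Which models have a certificate that is valid for every gain? How large may $\mathcal E$ be for one given gain?

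We answer the first question for controllable plant linearizations and stabilizable latent models. With two or more independent inputs, the model must be tangent-invariant up to two scalars. The worst spectral radius of the plant over all certified gains has a closed form in that case, and is infinite otherwise (Theorem 2). Tangent invariance itself is necessary if the model also predicts the physical state correctly to first order (Corollary 3). With one input, the certificate can hold for every gain without matching, and we give an exact test (Theorem 4).

We answer the second question by computing the smallest error that is consistent with any prescribed plant eigenvalue. This gives the exact margin for a given gain and encoder (Theorem 5). We also give a margin that, like $d_1$, uses no information about the encoder. It is the best such margin under observability and dimension conditions (Theorem 6).

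## 2 Related Work

**Koopman stability guarantees.** The closest work is Abuduweili and Liu (2026), whose setting we adopt. Shang et al. (2026) prove local exponential stability of Koopman LQR and MPC under a sufficiently small proportional prediction error. Strässer et al. (2026) survey robust designs based on such bounds. These last two lines of work also give regions of attraction, which we do not study, but their conditions are only sufficient. Lutkus et al. (2026) analyze invariance conditions for encoders that reduce the state dimension.

**Pole placement and stable polynomials.** Simultaneous stabilization asks whether several systems share one stabilizing controller (see Zeng et al., 2026). We ask when one set of stabilizing gains contains another. Our interpolation lemma is a form of the output-feedback theorem of Kimura (1975) and Davison and Wang (1975), and we prove the version we need. With one input, our question concerns maps that preserve stability of real polynomials. Borcea and Brändén (2009) solved the corresponding problem for complex polynomials. Our reduction to few distinct poles adapts an extreme-point argument of Debus et al. (2024). The preprint arXiv:2612.33080 uses a related argument for zeros in an interval.

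**Residuals and real perturbations.** Reading a residual as a matrix perturbation is classical (Kahan et al., 1982), as are pseudospectra of rectangular matrices (Wright and Trefethen, 2002). Qiu et al. (1995) and Bernhardsson et al. (1998) give formulas for real perturbations. Here the perturbation is constrained, because the model fixes the part of $\mathcal E$ that is normal to the tangent space. We handle this constraint with the completion theorem of Parrott (1978) and Davis et al. (1982).

## 3 Background and Problem Setup

The plant is $x_{t+1}=f(x_t,u_t)$, where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $f$ is continuously differentiable, and $f(0,0)=0$. Its Jacobians at this target are $A_f$ and $B_f$. We write $\operatorname{spec}$ for the spectrum and $\rho$ for the spectral radius. All gains are real.

**Koopman model.** The lifting $\Phi(x)=[x;\Psi(x)-\Psi(0)]\in\mathbb R^N$ is differentiable at $0$ with Jacobian $J$. With $C=[I_n\ \ 0]$ we have $CJ=I$, so $J$ has full column rank. We write $J^+$ for its pseudoinverse. The latent model is $z_{t+1}=Az_t+Bu_t$.

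**The two loops.** The controller applies $u=-K\Phi(x)$, and input limits are inactive near the target. The latent closed-loop matrix, the deployed Jacobian, and the error Jacobian are
$$
A_K=A-BK,\qquad F_K=A_f-B_fKJ,\qquad \mathcal E=JF_K-A_KJ. \tag{1}
$$
A gain is *certified* if $\rho(A_K)<1$.

The deployed map $g(x)=f(x,-K\Phi(x))$ is locally exponentially stable at $0$ if and only if $\rho(F_K)<1$. Sufficiency is Lyapunov's indirect method. For necessity, a local bound $\|g^t(x)\|\le\kappa\theta^t\|x\|$ with $\theta<1$ gives $\|F_K^t\|\le\kappa\theta^t$ by the chain rule.

**The earlier conditions.** The model is *tangent-invariant* if $JA_f=AJ$ and $JB_f=B$. For Schur $A_K$, the margin of Abuduweili and Liu is
$$
d_1(A_K)=\min_{|s|=1}\sigma_{\min}(sI-A_K).
$$

## 4 When Does the Certificate Hold for Every Gain?

Throughout this section, $(A_f,B_f)$ is controllable and $(A,B)$ is stabilizable. Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $d=\dim\mathcal R$. Let $\rho_0<1$ be the spectral radius of the map induced by $A$ on $\mathbb R^N/\mathcal R$, with $\rho_0=0$ if $d=N$.

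For $r>\rho_0$, the worst deployed spectral radius among gains with latent spectral radius below $r$ is
$$
\rho_*(r)=\sup\{\rho(F_K):\rho(A_K)<r\}.
$$

**Definition 1 (Soundness and affine matching).** The nominal certificate is *sound* if every certified gain satisfies $\rho(F_K)<1$. The model is *affinely matched* if there are real numbers $a,c$ such that
$$
JA_f=(aI+cA)J,\qquad JB_f=cB. \tag{2}
$$

Tangent invariance is the case $(a,c)=(0,1)$.

### 4.1 Two or More Inputs

**Theorem 2 (Exact transfer of the nominal certificate).** *Let $(A_f,B_f)$ be controllable, $(A,B)$ stabilizable, $\operatorname{rank}B\ge2$, and $r>\rho_0$.*

*(a) If (2) holds, then $\operatorname{spec}F_K\subseteq a+c\operatorname{spec}A_K$ for every gain, and $\rho_*(r)=|a|+|c|r$.*

*(b) If the model is not affinely matched, then for all but finitely many real $\mu$ there is a gain with $\rho(A_K)<r$ and $\mu\in\operatorname{spec}F_K$. In particular, $\rho_*(r)=\infty$.*

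*Consequently, the certificate is sound if and only if (2) holds with $|a|+|c|\le1$.*

The inequality says that $\lambda\mapsto a+c\lambda$ maps the unit disc into itself. For a given model, the plant linearizations that satisfy (2) form a family with at most two parameters. An arbitrarily small change of the plant can therefore destroy soundness. Asking for faster latent decay does not restore it, since part (b) holds for every $r>\rho_0$. Appendix A contains the proofs for this section.

**Corollary 3 (Necessity of tangent invariance).** *Under the standing assumptions of this section, soundness is equivalent to tangent invariance in each of the following cases.*

*(a) $\operatorname{rank}B\ge2$, and the one-step physical prediction is correct to first order: $CAJ=A_f$ and $CB=B_f$.*

*(b) $B\ne0$, and soundness is required of all linear controllers with one scalar memory state $q$, namely $u_t=-K_1z_t-K_2q_t$ and $q_{t+1}=-K_3z_t-K_4q_t$.*

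In these cases, no weaker condition on the model can replace the one proposed by Abuduweili and Liu.

### 4.2 One Input

Now let $\operatorname{rank}B\le1$. Suppose that $Bu=0$ and $B_fu\neq0$ for some $u$. Adding $uk^{\mathsf T}$ to $K$ then leaves $A_K$ unchanged and changes $\operatorname{tr}F_K$ by $-k^{\mathsf T}JB_fu$, so $\rho_*(r)=\infty$. If there is no such $u$, both systems depend on the same scalar combination of the inputs. It therefore remains to treat $m=1$.

**Theorem 4 (Transfer with one input).** *Let $m=1$, $(A_f,B_f)$ be controllable, $(A,B)$ stabilizable, and $r>\rho_0$.*

*(a) If $\operatorname{range}J\not\subseteq\mathcal R$, then $\rho_*(r)=\infty$.*

*(b) If $\operatorname{range}J\subseteq\mathcal R$, then $F_K$ is a function $F(p)$ of the characteristic polynomial $p$ of $A_K|_{\mathcal R}$. The value $\rho_*(r)$ is the maximum of $\rho(F(p))$ over*
$$
p(s)=(s-r)^i(s+r)^j(s-r\alpha)^\ell(s^2-2r\beta s+r^2)^k, \tag{3}
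$$
*where $\alpha,\beta\in[-1,1]$, $\ell\in\{0,1\}$, and $i,j,k\ge0$ are integers with $i+j+\ell+2k=d$. The certificate is sound if and only if $\rho_*(1)\le1$.*

*(c) For every such plant and every lifting with $N>n$, there is a controllable latent model that is not affinely matched and satisfies $\operatorname{spec}F_K\subseteq\operatorname{conv}(\operatorname{spec}A_K)$ for every gain.*

Part (b) reduces a search over all gains to $O(d^2)$ families with at most two parameters each. Part (c) shows that the rank assumption in Theorem 2 cannot be removed. In its models, the deployed characteristic polynomial is a normalized derivative of the latent one, and stability transfers by the Gauss–Lucas theorem.

**Uncontrollable plants.** The reachable subspace of $(A_f,B_f)$ is invariant under every $F_K$, and the induced quotient map does not depend on $K$. The certificate is thus sound exactly when this quotient map is Schur and the certificate is sound for the reachable part. Theorems 2 and 4 apply to that part when it is nonzero, because the only property of $J$ used in their proofs is injectivity.

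## 5 How Much Mismatch Can One Gain Tolerate?

We now fix $K$ and drop the assumptions of Section 4. Every real $n\times n$ matrix $F$ is the deployed Jacobian of some plant, for example $f(x,u)=(F+B_fKJ)x+B_fu$ with any $B_f$. The best possible margin is therefore the least value of $\|JF-A_KJ\|_2$ over real matrices $F$ that are not Schur.

### 5.1 The Exact Margin

Let $P_\perp=I-JJ^+$ and define
$$
\varepsilon_0=\|P_\perp A_KJ\|_2,\qquad \bar F=J^+A_KJ.
$$
Every plant has $P_\perp\mathcal E=-P_\perp A_KJ$. Hence $\|\mathcal E\|_2\ge\varepsilon_0$, with equality when $F_K=\bar F$.

For $\lambda\in\mathbb C$, put $X_\lambda=(\lambda I-A_K)J$ and
$$
\tau(\lambda)=\sup_{0<\gamma\le1}\ \sigma_{2n-1}
\begin{bmatrix}\operatorname{Re}X_\lambda&-\gamma\operatorname{Im}X_\lambda\\ \gamma^{-1}\operatorname{Im}X_\lambda&\operatorname{Re}X_\lambda\end{bmatrix}. \tag{4}
$$
Singular values are numbered in decreasing order. A minimum over the empty set is $\infty$.

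**Theorem 5 (Exact transfer margin).** *Let the lifting be differentiable at the target, with input limits inactive nearby. The matrix $A_K$ need not be Schur.*

*(a) For every $\lambda\in\mathbb C$,*
$$
\min\{\|JF-A_KJ\|_2:\ F\in\mathbb R^{n\times n},\ \lambda\in\operatorname{spec}F\}=\max\{\varepsilon_0,\tau(\lambda)\}.
$$

*(b) The target is locally exponentially stable whenever*
$$
\|\mathcal E\|_2<\varepsilon_*:=\max\Bigl\{\varepsilon_0,\ \inf_{|\lambda|\ge1}\tau(\lambda)\Bigr\}. \tag{5}
$$
*There is a linear plant with $\|\mathcal E\|_2=\varepsilon_*$ for which it is not.*

*(c) If $\bar F$ is Schur, restricting (5) to $|\lambda|=1$ leaves $\varepsilon_*$ unchanged. Otherwise $\varepsilon_*=\varepsilon_0$, and no plant passes the test.*

For each $\varepsilon\ge\varepsilon_0$, the deployed eigenvalues of the plants with $\|\mathcal E\|_2\le\varepsilon$ fill exactly the set $\{\lambda:\tau(\lambda)\le\varepsilon\}$. This contains the eigenvalue bound of Abuduweili and Liu as a consequence, since
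$$
\tau(\lambda)\ge\sigma_{\min}(X_\lambda)\ge\sigma_{\min}(\lambda I-A_K).
$$
The margin depends on $A_K$ only through $A_KJ$. The action of the model off the tangent space can make $d_1$ very small, but it has no effect on $\varepsilon_*$. Appendix B contains the proofs for this section.

### 5.2 A Margin That Does Not Use the Encoder

For Schur $A_K$, define
$$
\varepsilon_{\rm sg}=\Bigl(\max_{|s|=1}\|C(sI-A_K)^{-1}\|_2\Bigr)^{-1},\qquad
\varepsilon_C=\min\{\|\Delta\|_2:\Delta\in\mathbb R^{N\times n},\ \rho(A_K+\Delta C)\ge1\}.
$$
The first number is the small-gain threshold for a latent residual bounded by a multiple of $\|x\|_2$. The second is a structured real stability radius, which the formula of Qiu et al. (1995) evaluates.

**Theorem 6 (Best margin over all encoders).** *Let $A_K$ be Schur.*

*(a) For every $J$ with $CJ=I$,*
$$
d_1(A_K)\le\varepsilon_{\rm sg}\le\varepsilon_C\le\varepsilon_*.
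$$

*(b) If $(A_K,C)$ is observable, $n\ge2$, and $N-n$ is even, then the infimum of $\varepsilon_*$ over these $J$ equals $\varepsilon_C$.*

Thus $\varepsilon_C$ can always replace $d_1$ with no extra information. Under the conditions of part (b), any larger margin must use the encoder.

## 6 Worked Examples

**A small mismatch with two inputs.** Let $N=n=m=2$ and $J=B=B_f=I$. Take $A=2I$ and $A_f=2I+\delta e_2e_1^{\mathsf T}$ with $\delta\neq0$. The gain $K=2I-te_1e_2^{\mathsf T}$ gives
$$
A_K=\begin{bmatrix}0&t\\0&0\end{bmatrix},\qquad F_K=\begin{bmatrix}0&t\\\delta&0\end{bmatrix}.
$$
The latent loop reaches zero in two steps for every $t$, while $\rho(F_K)=\sqrt{|t\delta|}$ is unbounded.

**A sound model without matching.** Abuduweili and Liu (2026, Appendix B) give a misleading certificate for the plant $x_{t+1}=1.1x_t+0.2x_t^2+u_t$ with $\Phi(x)=[x;x^2]$. For the same plant and lifting, take
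$$
A=\begin{bmatrix}1.1&0.2\\1.1&2.2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.
$$
The one-step physical prediction is exact, and (2) fails because $B\notin\operatorname{range}J$. For $K=[k_1\ \ k_2]$ we have $\det A_K=2(1.1-k_1)=2F_K$. Hence $|F_K|\le\rho(A_K)^2/2$ for every gain.

All certified gains have $0.6<k_1<1.6$. The certificate therefore stays sound on the open set of plants with $|A_f-0.6B_f|<1$ and $|A_f-1.6B_f|<1$. Theorem 2 excludes such an open set when $\operatorname{rank}B\ge2$.

**An exponential gap between the margins.** Let $n=1$, and let $S$ be the shift on $\mathbb R^N$ with $Se_1=0$ and $Se_{j+1}=e_j$. Take
$$
J=B=e_1,\qquad A=2e_1e_1^{\mathsf T}+2S,\qquad K=2e_1^{\mathsf T}.
$$
This model is tangent-invariant for $x_{t+1}=2x_t+u_t$, and $A_K=2S$ is Schur. Every plant has $\mathcal E=F_Ke_1$, so $\varepsilon_*=1$. However, $A_K+2^{1-N}e_Ne_1^{\mathsf T}$ has characteristic polynomial $s^N-1$. Thus $d_1\le\varepsilon_{\rm sg}\le\varepsilon_C\le2^{1-N}$.

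## 7 Conclusion and Limitations

For a controllable plant linearization and a stabilizable model with at least two independent inputs, the nominal certificate is valid for all gains exactly under affine matching with $|a|+|c|\le1$. Single-input models admit further possibilities, which Theorem 4 decides. For a fixed gain and encoder, (5) is the largest valid margin on $\|\mathcal E\|_2$.

All results are local and need differentiability and inactive input limits. Soundness refers to all certified gains. A smaller family, such as LQR gains with costs on the physical state, may transfer under weaker conditions, and the gains in Theorem 2(b) may be large. Applying Theorem 5 requires a valid bound on $\|\mathcal E\|_2$. We prove that $\varepsilon_C$ is optimal only under the conditions of Theorem 6(b).

## Appendix A: Proofs of Transfer for Every Gain

We use three standard facts.

1. The subspace $\mathcal R$ is invariant under every $A_K$, and the induced map on $\mathbb R^N/\mathcal R$ does not depend on $K$.
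2. By choosing $K|_{\mathcal R}$, we can give $A_K|_{\mathcal R}$ any monic real characteristic polynomial of degree $d$.
3. For $m=1$,
$$
\det(sI-A+BK)=\det(sI-A)+K\operatorname{adj}(sI-A)B. \tag{6}
$$
If the pair is controllable, the entries of $\operatorname{adj}(sI-A)B$ form a basis of the polynomials of degree below the state dimension. The map from gains to monic characteristic polynomials is then an affine bijection.

### A.1 Stabilization with One Prescribed Action

**Lemma 7.** *Let $\operatorname{rank}B\ge2$ and $r>\rho_0$. Let $\xi\in\mathbb R^N$ and $u\in\mathbb R^m$ be such that $\xi$ and $\eta=A\xi+Bu$ are linearly independent. Then some gain satisfies $K\xi=-u$ and $\rho(A_K)<r$.*

*Proof.* By fact 1, only the eigenvalues on $\mathcal R$ need to be placed. If $\xi\notin\mathcal R$, choose $K|_{\mathcal R}$ by pole placement and extend it so that $K\xi=-u$.

Now let $\xi\in\mathcal R$, so that $\eta\in\mathcal R$. Choose a nonempty open interval $\mathcal I\subset(-r,r)$ containing no eigenvalue of $A$. For $\lambda\in\mathcal I$, the matrix $G(\lambda)=(\lambda I-A)^{-1}B$ has rank at least two and range in $\mathcal R$.

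Given two proper subspaces of $\mathcal R$, some vector $G(\lambda)w$ with $\lambda\in\mathcal I$ lies outside both. To see this, take nonzero linear functionals $\phi_1,\phi_2$ on $\mathcal R$ that vanish on the respective subspaces. Each $\phi_iG(\lambda)$ is a nonzero rational row vector, because its Laurent coefficients $\phi_iA^kB$ do not all vanish. Choose $\lambda\in\mathcal I$ at which both rows are nonzero, and then choose $w$ outside their two kernels.

Fix $\lambda_*\in\mathcal I$ and a two-dimensional subspace $\Pi\subseteq\operatorname{range}G(\lambda_*)$. Put $\Sigma=\operatorname{span}(\xi,\eta)$. For $i=1,\dots,d-2$, choose $z_i=G(\lambda_i)w_i$ with $\lambda_i\in\mathcal I$ outside both
$$
\Pi+\operatorname{span}(z_1,\dots,z_{i-1})\quad\text{and}\quad\Sigma+\operatorname{span}(z_1,\dots,z_{i-1}).
$$
This is possible because both subspaces have dimension $i+1<d$. With $Z=\operatorname{span}(z_1,\dots,z_{d-2})$, we obtain
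$$
\mathcal R=\Pi\oplus Z=\Sigma\oplus Z.
$$

Write $\eta=z_*+z$ with $z_*=G(\lambda_*)w_*\in\Pi$ and $z\in Z$. Then $\xi,z_*,z_1,\dots,z_{d-2}$ is a basis of $\mathcal R$. Define
$$
K\xi=-u,\qquad Kz_*=-w_*,\qquad Kz_i=-w_i,
$$
and extend $K$ linearly to $\mathbb R^N$. This gives
$$
A_Kz_i=\lambda_iz_i,\qquad A_Kz_*=\lambda_*z_*,\qquad A_K\xi=z_*+z.
$$
The eigenvalues of $A_K|_{\mathcal R}$ are thus $0,\lambda_*,\lambda_1,\dots,\lambda_{d-2}$, and all lie in $(-r,r)$. ∎

### A.2 Proofs for Two or More Inputs

*Proof of Theorem 2.* (a) Controllability gives $B_f\ne0$, so $c\neq0$. Equations (1) and (2) give
$$
JF_K=(aI+cA_K)J.
$$
The spectral inclusion follows because $J$ is injective. Hence $\rho(F_K)<|a|+|c|r$ whenever $\rho(A_K)<r$.

We also have $JA_f^kB_f=c(aI+cA)^kB$ for all $k\ge0$. Taking spans gives
$$
\operatorname{range}J=\mathcal R. \tag{7}
$$
Thus $F_K$ is similar to $(aI+cA_K)|_{\mathcal R}$. Placing all eigenvalues of $A_K|_{\mathcal R}$ at $\lambda\in(-r,r)$ gives $\rho(A_K)<r$ and $\rho(F_K)=|a+c\lambda|$. The supremum over these $\lambda$ is $|a|+|c|r$.

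(b) Call a real $\mu$ *omitted* if it is not an eigenvalue of $F_K$ for any gain with $\rho(A_K)<r$. We assume that infinitely many values are omitted and derive (2). For $\mu\notin\operatorname{spec}A_f$, put
$$
H(\mu)=J(\mu I-A_f)^{-1}B_f,\qquad L(\mu)=AH(\mu)+B.
$$

*Step 1: $H(\mu)u$ and $L(\mu)u$ are linearly dependent.* Let $\mu\notin\operatorname{spec}A_f$ be omitted, and suppose the two vectors are independent for some $u$. Lemma 7 with $\xi=H(\mu)u$ gives a gain with $\rho(A_K)<r$ and $K\xi=-u$. The vector $v=(\mu I-A_f)^{-1}B_fu$ satisfies $Jv=\xi\ne0$ and
$$
F_Kv=A_fv+B_fu=\mu v.
$$
This contradicts the choice of $\mu$.

For each fixed $u$, the $2\times2$ minors of $[H(\mu)u\ \ L(\mu)u]$ are therefore rational functions of $\mu$ with infinitely many zeros. They vanish identically, so the dependence holds for every real $\mu\notin\operatorname{spec}A_f$.

*Step 2: $L(\mu)$ is a scalar multiple of $H(\mu)$ for large $\mu$.* For $u\notin\ker H(\mu)=\ker B_f$, Step 1 gives $L(\mu)u=\lambda_uH(\mu)u$ with $\lambda_u$ real. Such vectors $u$ span $\mathbb R^m$, so $\operatorname{range}L(\mu)\subseteq\operatorname{range}H(\mu)$. Since $L(\mu)\to B$ as $\mu\to\infty$, both matrices have rank at least two for all large $\mu$. Fix such a $\mu$.

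If $H(\mu)u$ and $H(\mu)u'$ are independent, linearity gives $\lambda_u=\lambda_{u+u'}=\lambda_{u'}$. If they are nonzero and dependent, compare both with a third input whose image is independent of them. Hence $\lambda_u$ does not depend on $u$, and
$$
AH(\mu)+B=\lambda(\mu)H(\mu) \tag{8}
$$
for a real scalar $\lambda(\mu)$.

*Step 3: the matching equations.* As $\mu\to\infty$, we have $\mu H(\mu)\to JB_f\neq0$, and the left side of (8) tends to $B\neq0$. Therefore $\lambda(\mu)/\mu$ has a finite nonzero limit. Writing this limit as $1/c$ gives $JB_f=cB$.

Let $D=JA_fJ^+-cA$. We have $JA_fJ^+H(\mu)=\mu H(\mu)-cB$. Combining this with (8) gives
$$
DH(\mu)=\bigl(\mu-c\lambda(\mu)\bigr)H(\mu).
$$
Since $H(\mu)\ne0$, the real number $\mu-c\lambda(\mu)$ is an eigenvalue of the fixed matrix $D$. It thus takes one value $a$ for infinitely many $\mu$.

The rational function $(D-aI)H(\mu)$ then vanishes identically. Its Laurent coefficients give $(D-aI)JA_f^kB_f=0$ for all $k\ge0$. By controllability, $(D-aI)J=0$, which is $JA_f=(aI+cA)J$. This proves (2).

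Finally, take $r=1$. If (2) holds with $|a|+|c|\le1$, the strict bound in the proof of (a) gives soundness. In every other case $\rho_*(1)>1$, so soundness fails. ∎

*Proof of Corollary 3.* (a) Tangent invariance implies soundness by Theorem 2. Conversely, soundness gives (2). Multiplying (2) by $C$ yields $B_f=cB_f$ and $A_f=aI+cA_f$, so $c=1$ and $a=0$.

(b) The controllers with memory are exactly the static gains for the augmented matrices
$$
\operatorname{diag}(A,0),\quad\operatorname{diag}(B,1),\quad\operatorname{diag}(A_f,0),\quad\operatorname{diag}(B_f,1),\quad\operatorname{diag}(J,1).
$$
The augmented plant is controllable. The augmented model is stabilizable and has input rank at least two, so Theorem 2 applies. The memory block of (2) reads $a=0$ and $c=1$. The other block is then tangent invariance. ∎

### A.3 Proof for One Input

*Proof of Theorem 4.* (a) Suppose $\rho_*(r)<\infty$. Take $K$ with $\rho(A_K)<r$ and a row vector $h$ that vanishes on $\mathcal R$. By fact 1, $A_{K+th}$ has the same spectrum for every real $t$. The polynomials
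$$
\det(sI-F_{K+th})=\det(sI-F_K)+t\,hJ\operatorname{adj}(sI-A_f)B_f
$$
therefore have bounded roots, and hence bounded coefficients. The coefficient of $t$ must vanish, so $hJ=0$ by fact 3. As $h$ was arbitrary, $\operatorname{range}J\subseteq\mathcal R$.

(b) The matrix $F_K$ depends only on $K|_{\mathcal R}$, which is in affine bijection with $p$. By (6), the map $Tp=\det(sI-F(p))$ is affine.

Let $\mathcal S$ be the set of monic real polynomials of degree $d$ with all roots in $|s|\le r$. It is compact and is the closure of the set with roots in $|s|<r$. Hence $\rho_*(r)=\max_{p\in\mathcal S}\rho(F(p))$.

Choose a root $\mu$ of some polynomial in $T\mathcal S$ with $|\mu|=\rho_*(r)$. In the compact set
$$
\mathcal S_\mu=\{p\in\mathcal S:(Tp)(\mu)=0\},
$$
choose $p$ whose coefficient vector has the largest Euclidean norm.

We claim that there are no independent real polynomials $q_1,q_2$ such that $p_y=p+y_1q_1+y_2q_2\in\mathcal S$ for all small $y\in\mathbb R^2$. Suppose they exist, and write
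$$
(Tp_y)(s)=(Tp)(s)+\Lambda_sy,
$$
where $\Lambda_s:\mathbb R^2\to\mathbb C$ is real-linear and continuous in $s$. If $\Lambda_\mu$ is singular, then $p$ is the midpoint of a segment in $\mathcal S_\mu$, contradicting maximality of its norm. If $\Lambda_\mu$ is invertible, take $s$ close to $\mu$ with $|s|>|\mu|$. Then $y=-\Lambda_s^{-1}\bigl((Tp)(s)\bigr)$ is small and makes $s$ a root of $Tp_y$. This contradicts $|\mu|=\rho_*(r)$ and proves the claim.

If $p$ had two roots in the open disc, counted with multiplicity, it would have a real quadratic factor with both roots there. The two lower coefficients of this factor could vary freely by small amounts, contrary to the claim.

If $p$ had two distinct nonreal conjugate pairs on $|s|=r$, it would have a factor
$$
(s^2+r^2)^2-2r(\beta_1+\beta_2)s(s^2+r^2)+4r^2\beta_1\beta_2s^2
$$
with distinct $\beta_1,\beta_2\in(-1,1)$. Their sum and product can vary freely by small amounts while both numbers stay in $(-1,1)$. This again contradicts the claim. Hence $p$ has the form (3).

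Soundness implies $\rho_*(1)\le1$. Conversely, suppose a certified gain has $\rho(F_K)\ge1$. The map $K\mapsto\det(sI-F_K)$ is affine and onto the monic real polynomials of degree $n$, so it is open. A small change of $K$ therefore multiplies all deployed eigenvalues by a factor above one while keeping $A_K$ Schur. Thus $\rho_*(1)>1$.

(c) Let
$$
\mathcal D=\frac{n!}{N!}\Bigl(\frac{d}{ds}\Bigr)^{N-n},
$$
and choose a monic real polynomial $\chi$ of degree $N$ with $\mathcal D\chi=\det(sI-A_f)$. Let $(A_0,B_0)$ be the controllable companion pair of $\chi$, so that
$$
\operatorname{adj}(sI-A_0)B_0=e(s):=(1,s,\dots,s^{N-1})^{\mathsf T}.
$$
The entries of $\mathcal De$ span the polynomials of degree below $n$. By fact 3, there is a real $N\times n$ matrix $J_0$ of rank $n$ with $J_0\operatorname{adj}(sI-A_f)B_f=\mathcal De$. For every row $K_0$, equation (6) gives
$$
\det(sI-A_f+B_fK_0J_0)=\mathcal D(\chi+K_0e)=\mathcal D\det(sI-A_0+B_0K_0).
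$$

Choose an invertible $V$ with $VJ_0=J$, and set $A=VA_0V^{-1}$ and $B=VB_0$. Taking $K_0=KV$ gives
$$
\det(sI-F_K)=\mathcal D\det(sI-A_K).
$$
By the Gauss–Lucas theorem, the roots of a derivative lie in the convex hull of the original roots. Applying it $N-n$ times proves the spectral inclusion.

Affine matching would imply (7), whose proof did not use the rank of $B$. This is impossible because $\mathcal R=\mathbb R^N$ and $N>n$. ∎

## Appendix B: Proofs of the Transfer Margins

### B.1 A Given Encoder

We use two published results.

**Real perturbation values** (Bernhardsson et al., 1998). For $X\in\mathbb C^{N\times n}$ with $N\ge n$,
$$
\min\{\|\Delta\|_2:\Delta\in\mathbb R^{N\times n},\ \operatorname{rank}(X-\Delta)<n\}
=\sup_{0<\gamma\le1}\sigma_{2n-1}\begin{bmatrix}\operatorname{Re}X&-\gamma\operatorname{Im}X\\\gamma^{-1}\operatorname{Im}X&\operatorname{Re}X\end{bmatrix}. \tag{9}
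$$

**Norm-preserving completion** (Parrott, 1978; Davis et al., 1982). For given blocks $Y_{11},Y_{12},Y_{21}$,
$$
\min_W\left\|\begin{bmatrix}Y_{11}&Y_{12}\\Y_{21}&W\end{bmatrix}\right\|_2
=\max\left\{\bigl\|[Y_{11}\ \ Y_{12}]\bigr\|_2,\ \left\|\begin{bmatrix}Y_{11}\\Y_{21}\end{bmatrix}\right\|_2\right\}. \tag{10}
$$
For real blocks, $W$ can be chosen real, since taking real parts does not increase the norm.

*Proof of Theorem 5.* (a) Let $F$ be real with eigenvalue $\lambda$, and put $E=JF-A_KJ$. Since $P_\perp E=-P_\perp A_KJ$, we have $\|E\|_2\ge\varepsilon_0$. The matrix $X_\lambda-E=J(\lambda I-F)$ has rank below $n$, so (9) gives $\|E\|_2\ge\tau(\lambda)$.

For the reverse inequality, we may assume $\tau(\lambda)<\infty$. By (9), there are a real $\Delta$ of norm $\tau(\lambda)$ and a nonzero $v\in\mathbb C^n$ with $\Delta v=X_\lambda v$. Applying $P_\perp$ gives $P_\perp\Delta v=-P_\perp A_KJv$. Both matrices in this equation are real, so they agree on
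$$
\mathcal V=\operatorname{span}_{\mathbb R}(\operatorname{Re}v,\operatorname{Im}v).
$$

Write real $N\times n$ matrices in blocks according to the orthogonal decompositions
$$
\mathbb R^n=\mathcal V\oplus\mathcal V^\perp,\qquad\mathbb R^N=(\operatorname{range}J)^\perp\oplus\operatorname{range}J.
$$
Prescribe the first block row to be $-P_\perp A_KJ$ and the first block column to be $\Delta|_{\mathcal V}$. We have just shown that these prescriptions agree on their common block. By (10), there is a real $E$ with
$$
P_\perp E=-P_\perp A_KJ,\qquad E|_{\mathcal V}=\Delta|_{\mathcal V},\qquad\|E\|_2\le\max\{\varepsilon_0,\tau(\lambda)\}.
$$
The first equation shows that $E+A_KJ=JF$ for a real matrix $F$. The second gives $JFv=X_\lambda v+A_KJv=\lambda Jv$. Hence $Fv=\lambda v$, as required.

(b) By (a), the infimum of $\|JF-A_KJ\|_2$ over real $F$ with $\rho(F)\ge1$ equals $\varepsilon_*$. A smaller error therefore forces $F_K$ to be Schur. The infimum is attained, because the constraint set is closed and the objective tends to infinity with $\|F\|_2$. The linear plant at the start of Section 5 realizes a minimizer.

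(c) For every real $v$, orthogonality gives
$$
\|(JF-A_KJ)v\|_2^2=\|J(F-\bar F)v\|_2^2+\|P_\perp A_KJv\|_2^2.
$$
The error norm is thus nondecreasing along the segment from $\bar F$ to any $F$. If $\bar F$ is Schur and $F$ is not, this segment contains a matrix with spectral radius one and no larger error. The first assertion now follows from (a). If $\bar F$ is not Schur, it is a feasible point with the smallest possible error $\varepsilon_0$. ∎

### B.2 All Encoders

*Proof of Theorem 6.* (a) The first inequality follows from $\|C\|_2=1$.

For the second, suppose $\rho(A_K+\Delta C)\ge1$. By continuity, there are $t\in(0,1]$, $|s|=1$, and $z\ne0$ with $(sI-A_K)z=t\Delta Cz$. Since $A_K$ is Schur, $Cz\ne0$. The identity $Cz=tC(sI-A_K)^{-1}\Delta Cz$ then gives $\|\Delta\|_2\ge\varepsilon_{\rm sg}$.

For the third, let $E=JF-A_KJ$. Since $CJ=I$,
$$
(A_K+EC)J=JF.
$$
If $F$ is not Schur, neither is $A_K+EC$, so $\|E\|_2\ge\varepsilon_C$.

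(b) We construct encoders from invariant subspaces of nearly minimal destabilizing perturbations.

*Step 1: strict instability near a minimizer.* Let $\Delta_0$ attain $\varepsilon_C$, and put $M_0=A_K+\Delta_0C$. Take $z\ne0$ with $M_0z=\lambda z$ and $|\lambda|\ge1$. Since $A_K$ is Schur, some row $h$ of $C$ has $hz\neq0$. Thus $\lambda$ is an eigenvalue of $M_0$ on the quotient by the unobservable subspace of $(M_0,h)$.

By single-output pole placement, the characteristic polynomial of $M_0+wh$ on this quotient is an affine function of $w\in\mathbb R^N$ that takes every monic real value of its degree. An arbitrarily small $w$ can therefore multiply its roots by a factor above one. Since $h$ is a row of $C$, it follows that $\Delta_0$ lies in the closure of the open set
$$
\mathcal O=\{\Delta\in\mathbb R^{N\times n}:\rho(A_K+\Delta C)>1\}.
$$

*Step 2: generic invariant subspaces are graphs over the physical state.* Call $\Delta\in\mathbb C^{N\times n}$ *exceptional* if $A_K+\Delta C$ has a repeated eigenvalue, or has an $n$-dimensional invariant subspace that meets $\ker C$ nontrivially.

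The exceptional set is algebraic. The first condition is the vanishing of a discriminant. The second defines the projection of a closed subvariety of $\mathbb C^{N\times n}\times\operatorname{Gr}(n,N)$, and this projection is Zariski closed because the Grassmannian is projective. To show that nonexceptional real matrices are dense, it thus suffices to find one nonexceptional matrix.

The existence of such a matrix is unaffected by a change of latent basis, an invertible change of outputs, or output injection. By observability, we may use the dual of the canonical form of Brunovský (1970). It consists of chains of lengths $1\le\kappa_1\le\dots\le\kappa_n$ with sum $N$, coordinates $z_{j,k}$, and outputs $y_j=z_{j,1}$. The eigenvalue equations are
$$
\lambda z_{j,k}=z_{j,k+1}+\Delta_{j,k}y\quad(1\le k\le\kappa_j),\qquad z_{j,\kappa_j+1}:=0,
$$
where the $\Delta_{j,k}$ are the rows of $\Delta$. Eliminating the coordinates with $k>1$ gives
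$$
\lambda^{\kappa_j}y_j=q_j(\lambda)y,\qquad q_j(\lambda)=\sum_{k=1}^{\kappa_j}\lambda^{\kappa_j-k}\Delta_{j,k}.
$$
Each $q_j$ is a freely chosen row of polynomials of degree below $\kappa_j$.

Choose $q_j(\lambda)y=y_{j+1}$ for $j<n$. Then $y$ is a multiple of $(\lambda^{\nu_1},\dots,\lambda^{\nu_n})^{\mathsf T}$, where $\nu_j=\sum_{i<j}\kappa_i$. The remaining equation is
$$
\lambda^N=\sum_{j=1}^nq_{n,j}(\lambda)\lambda^{\nu_j}.
$$
Because $\kappa_n\ge\kappa_j$ for all $j$, the right side can be any polynomial of degree below $N$. Choose it so that the solutions are $1,\dots,N$.

By Descartes' rule of signs, a nonzero real polynomial with at most $n$ terms has at most $n-1$ positive roots. Hence any $n$ of the corresponding output vectors $y$ are independent. The eigenvalues are distinct, so every invariant subspace is spanned by eigenvectors. This $\Delta$ is therefore nonexceptional.

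*Step 3: construction of the encoder.* By Steps 1 and 2, there are nonexceptional $\Delta\in\mathcal O$ arbitrarily close to $\Delta_0$. Fix one. Mark an eigenvalue of $A_K+\Delta C$ of modulus above one, together with its conjugate.

Discard unmarked eigenvalues two at a time until $n$ remain, removing either a conjugate pair or two real eigenvalues at each stage. This is possible because $N-n$ is even and at least $n+2\ge4$ eigenvalues are present before each removal. At least two of them are unmarked, and the unmarked set is closed under conjugation.

The remaining eigenvalues define a real $n$-dimensional invariant subspace $U$ on which $C$ is invertible. Let $J=(C|_U)^{-1}$. Then $CJ=I$, so $J$ is the Jacobian of a lifting of the required form. Invariance of $U$ gives
$$
(A_K+\Delta C)J=JF
$$
for a real $F$ with $\rho(F)>1$. Thus $JF-A_KJ=\Delta$, and this encoder has $\varepsilon_*\le\|\Delta\|_2$. Letting $\Delta\to\Delta_0$ and using part (a) completes the proof. ∎
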